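# Kernel Regression Plus Self-Generated Noise: Exact Generalization Error of Two-Layer Networks of Sublinear Width in the First Learning Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel theories of generalization describe networks whose width far exceeds the number of training samples. Here we solve the opposite regime for two-layer networks with both layers trained by gradient flow from Gaussian initialization. We assume independent sub-Gaussian inputs of unit norm, centered labels with bounded moments, and a sample size $P$ at most proportional to the input dimension. The width may diverge at any rate $o(P)$. The activation may be ReLU or any nonlinear function with a bounded Lipschitz derivative. We prove that the training error falls below every fixed tolerance, and we compute the predictor in the limit of small tolerance. It is the kernel interpolant for the tangent kernel of the hidden layer alone, plus a random function whose amplitude is fixed by a conservation law. In the neural tangent parametrization, the added test error is proportional to the squared RKHS norm of the interpolant, even if the network starts at zero. For noisy linear targets on the sphere and activations with a nonzero linear part, we obtain the learning curve in closed form. As the number of samples per dimension then grows, kernel regression attains the Bayes risk and the network attains exactly twice the Bayes risk.

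## Introduction

A theory of generalization should predict the test error of the networks that are actually trained. Canatar, Bordelon and Pehlevan [1] gave such a prediction for kernel regression, in terms of the spectrum of the kernel and its alignment with the task. Through the Neural Tangent Kernel (NTK) [2], their formula covers infinitely wide networks. It has since been proved in several settings [3, 4].

Networks in use often have many more parameters than samples, but far fewer neurons per layer than samples. The experiments in [1] show the kernel description failing when the sample size grows at fixed width. The failure was attributed there to underparameterization and initialization variance, and ensembling was found to repair it. This leaves open whether overparameterization is enough for the kernel learning curve to hold, and what replaces that curve if it is not.

The published results we know of do not settle this. Lazy training arguments require a large output scale or a large width [5, 6]. In [6] the width must be at least of order $P^2/D$, for $P$ samples in dimension $D$. Precise test errors at smaller widths concern the linearized network [7, 8]. Rigorous dynamical mean field theory gives integral equations for a fixed width and a bounded time [9]. Its analysis at large width and long times [10] uses non-rigorous methods.

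In this paper we answer the question for two-layer networks on sub-Gaussian data with $P=O(D)$, the first learning stage of [1]. Our theorem covers every width $N$ with $1\ll N\ll P$, and all these networks are overparameterized. It requires no model for the target and no independence between input coordinates. Training is stopped at a small tolerance, which is sent to zero after $P\to\infty$.

In the NTK parametrization, training in this regime is far from lazy. The readout first collapses almost to zero and then regrows in a new direction. The final error nevertheless has a simple form: a kernel regression error plus a penalty set by task-model alignment.

## Results

### Generalization Error of a Trained Network

We consider the network $f(x)=\sum_{j=1}^N b_j\,\phi(w_j\cdot x)$ with independent initial weights $w_j\sim\mathcal N(0,I_D)$ and $b_j\sim\mathcal N(0,A_0^2/N)$. With residuals $r^\mu=y^\mu-f(x^\mu)$, training follows the gradient flow

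$$\dot w_j=b_j\sum_{\mu=1}^P r^\mu\phi'(w_j\cdot x^\mu)\,x^\mu,\qquad \dot b_j=\frac{\beta}{P}\sum_{\mu=1}^P r^\mu\phi(w_j\cdot x^\mu).\tag{1}$$

The parameter $\beta$ is the relative learning rate of the readout. We treat two cases.

* **Fast readout:** $\beta\sqrt{N/P}\to\infty$, and $A_0\ge0$ is fixed. This includes the NTK parametrization, which is gradient flow in $(w_j,\sqrt N b_j)$ and has $\beta=P/N$.
* **Finite rate:** $\beta$ stays between two positive constants, and $A_0>0$ is fixed. When $P\asymp D$, this includes plain gradient flow from fan-in initialization with inputs of norm $\sqrt D$, which has $\beta=P/D$.

Our assumptions are the following.

* **(A1)** $P\to\infty$ with $P\le CD$, $N\to\infty$ and $N/P\to0$.
* **(A2)** The pairs $(x^\mu,y^\mu)$ are i.i.d. The input law $p$ satisfies $|x|=1$ and $\mathbb E e^{t\cdot x}\le e^{C|t|^2/D}$ for all $t$. The labels satisfy $\mathbb Ey=0$ and $\mathbb Ey^2\ge1/C$, and each moment of $y$ is bounded uniformly in $P$.
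* **(A3)** $\phi$ is not affine. It is the sum of a multiple of ReLU and a function with bounded Lipschitz derivative.

At the kink, $\phi'$ in Eq. (1) may take any value between its one-sided limits. Our results hold for every absolutely continuous solution.

The target is $\bar f(x)=\mathbb E[y|x]$, and the generalization error is $E_g=\|f-\bar f\|^2_{L^2(p)}$. Let $c_k$ be the coefficients of $\phi$ in the orthonormal Hermite basis, and put $m_1=\sum_{k\ge1}c_k^2$ and $m_2=\sum_{k\ge2}c_k^2$. The tangent kernel of the hidden layer is

$$K(x,x')=(x\cdot x')\,\mathbb E_w[\phi'(w\cdot x)\phi'(w\cdot x')]=\sum_{k\ge1}k\,c_k^2\,(x\cdot x')^k .$$

Let $\mathcal Iv$ be the interpolant of training values $v$ with minimum norm in the RKHS $\mathcal H$ of $K$. If $c_0\neq0$, we allow it an unpenalized intercept. Thus $f^*=\mathcal Iy$ is ridgeless kernel regression.

We apply the same regression to a second target, a centered random neuron $\phi_w(x)=\phi(w\cdot x)-c_0$ with $w\sim\mathcal N(0,I_D)$. This gives four numbers that do not involve network training:

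$$E_{\rm ker}=\|f^*-\bar f\|^2_{L^2(p)},\qquad R=\tfrac1P\|f^*\|_{\mathcal H}^2,$$
$$E_{\rm neu}=\mathbb E_w\|\mathcal I\phi_w-\phi_w\|^2_{L^2(p)},\qquad R_{\rm neu}=\tfrac1P\,\mathbb E_w\|\mathcal I\phi_w\|_{\mathcal H}^2 .$$

Finally, let $g=\sum_j u_j\phi_{w_j(0)}$, where $u$ is a unit vector. For a fast readout, $u_j\propto\sum_\mu y^\mu\phi_{w_j(0)}(x^\mu)$. At a finite rate, $u\propto b(0)$.

We stop training at the first time $T_\varepsilon$ at which $P^{-1}\sum_\mu(r^\mu)^2\le\varepsilon$. We write $U\simeq V$ if

$$\lim_{\varepsilon\to0}\limsup_{P\to\infty}\Pr(|U-V|>\delta)=0\quad\text{for every }\delta>0,$$

using the $L^2(p)$ norm for functions.

**Theorem 1.** *Assume (A1)–(A3), with a fast or finite-rate readout. For each $\varepsilon>0$, $T_\varepsilon$ is finite with probability tending to one. At time $T_\varepsilon$,*

$$f\simeq f^*+A_*(g-\mathcal Ig),\qquad \boxed{E_g\simeq E_{\rm ker}+A_*^2\,E_{\rm neu}}\tag{2}$$

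*where $A_*>0$ is determined by*

$$A_*^2=\frac{R}{R_{\rm neu}}\quad\text{(fast)},\qquad A_*^2\Big(R_{\rm neu}+\frac{A_*^2-A_0^2}{\beta}\Big)=R\quad\text{(finite rate)}.\tag{3}$$

*The average of a fixed number $n$ of independently initialized networks, trained on the same data, has error $\simeq E_{\rm ker}+A_*^2E_{\rm neu}/n$. The squared distance between two of them is $\simeq2A_*^2E_{\rm neu}$. For a fast readout, $T_\varepsilon/\log(P/N)\simeq m_1/(2\Lambda)$, where $\Lambda=y^\top Ky/P$.*

We draw four consequences.

1. *The width drops out.* In the NTK parametrization, all widths $1\ll N\ll P$ share one learning curve. The kernel in that curve is $K$ rather than the full NTK.

2. *Training generates the noise.* For a fast readout, $A_*$ does not depend on $A_0$. The penalty is present even if the initial function is zero. It does not vanish for any data distribution satisfying (A2): $A_*^2E_{\rm neu}\ge m_2R-o(1)$, and $R$ is bounded below (Supplementary Note 2).

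3. *Task-model alignment sets the penalty.* The number $R$ is the sum of the label powers in the eigenmodes of the kernel matrix (centered if $c_0\ne0$), each divided by its eigenvalue. Moving power to higher eigenvalues, which raises the cumulative power distribution of [1], lowers $A_*$. This complexity measure appears in the upper bounds of [11], and here it enters an equality. The unnormalized kernel-target alignment $\Lambda$ [12] sets the training time.

4. *The penalty can be reduced.* Ensembling divides it by $n$. At a finite rate, Eq. (3) gives $A_*^2\le A_0^2+\sqrt{\beta R}$, so a small and slow readout approaches kernel regression.

### Learning Curves on the Sphere and Doubling of the Risk

We next take a noisy linear target, the task used in the network experiments of [1].

**Corollary 2.** *In Theorem 1, let $x$ be uniform on the sphere, $P/D\to\alpha\in(0,\infty)$ and $c_1\ne0$. Let $\bar f$ be linear with $\mathbb E\bar f^2=s^2$, and let the labels carry independent Gaussian noise of variance $\sigma^2$. Put*

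$$\tilde\lambda=\frac1{c_1^2}\sum_{k\ge2}kc_k^2,\qquad \kappa=\tfrac12\Big[1+\tilde\lambda-\alpha+\sqrt{(1+\tilde\lambda-\alpha)^2+4\tilde\lambda\alpha}\Big].$$

*For a fast readout,*

$$E_g\simeq\frac{s^2\kappa^2+\sigma^2\alpha}{(\kappa+\alpha)^2-\alpha}+\frac{s^2\kappa+\sigma^2(\kappa+\alpha)}{c_1^2\kappa+m_2(\kappa+\alpha)}\cdot\frac{c_1^2\kappa^2+m_2(\kappa+\alpha)^2}{(\kappa+\alpha)^2-\alpha}.\tag{4}$$

*At a finite rate, the middle fraction is replaced by the solution $A_*^2$ of Eq. (3) with*

$$c_1^2R=\frac{s^2}{\kappa+\alpha}+\frac{\sigma^2}{\kappa},\qquad c_1^2R_{\rm neu}=\frac{c_1^2}{\kappa+\alpha}+\frac{m_2}{\kappa}.\tag{5}$$

The first term of Eq. (4) is the learning curve of [1] with effective ridge $\tilde\lambda$. For ReLU, $\tilde\lambda=1$, $c_1^2=\frac14$ and $m_2=\frac14-\frac1{2\pi}$.

Now let $\alpha\to\infty$ in Eq. (4), so that $\kappa\to\tilde\lambda$. The kernel term vanishes, which means that kernel regression overfits benignly. For the network,

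$$E_g+\sigma^2\longrightarrow 2\sigma^2 .$$

The risk on fresh noisy labels is twice the Bayes risk, whatever the activation and the initial readout scale. The same limit holds for fan-in initialization, where $\beta=\alpha$.

If $\sigma^2c_1^2=s^2m_2$, Eq. (4) makes the risk of the network twice that of kernel regression at every $\alpha$. Whenever this doubling holds, the squared disagreement between two independent runs equals the test risk.

Without label noise, the exponent of the learning curve changes. The kernel term of Eq. (4) decays as $s^2\tilde\lambda^2/\alpha^2$, while the full error decays as $s^2\tilde\lambda/\alpha$.

## Discussion

We computed the generalization error of a nonlinear two-layer network, with both layers trained, for all widths $1\ll N\ll P$ when $P=O(D)$. The mechanism is as follows. The readout settles along one direction $u$, so that $f=Ah$ for a scalar $A$ and a collective feature $h$ that starts at $g$. With a fast readout, training conserves the RKHS norm of the interpolant of $h$. It can rotate $h$ toward the labels but cannot stretch it. The amplitude $A$ must therefore supply the whole norm of the solution. It then also multiplies $g-\mathcal Ig$, which is invisible on the training set.

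Conservation laws of this kind are known for linear and homogeneous networks [13, 14]. They have been used to find the implicit bias and risk of two-layer linear networks [15, 16], and our reduced system is such a network. What is new is the proof that the nonlinear network reduces to it, including the passage near a saddle, and the resulting learning curves. Fast readouts were studied in a different setting in [17]. Eq. (3) resembles the kernel renormalization equations for Bayesian networks of proportional width [18, 19].

The factor of two is an exact instance of the tempered overfitting observed in [20] and proved for one-dimensional inputs in [21]. The equality of disagreement and test error was observed for classifiers in [22, 23]. Our formulas show when its regression analogue holds.

The theory has limitations. First, it covers two layers and $P=O(D)$. Later learning stages, and the much wider networks simulated in [1], lie outside its assumptions. Second, we send $\varepsilon\to0$ after $P\to\infty$, and we do not control the flow for infinite time at fixed $P$. Third, we give no rate of convergence.

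## Methods

### Notation and exact identities

We write $|\cdot|$ for Euclidean norms. On $\mathbb R^P$ we use $\langle v,v'\rangle=P^{-1}\sum_\mu v^\mu v'^\mu$, with norm $\|\cdot\|$. A function of $x$ defines an element of $\mathcal L=\mathbb R^P\oplus L^2(p)$. This space is $L^2(\nu)$ for a measure $\nu$ of mass two, and $\|\cdot\|_4$ denotes the $L^4$ norm. When an element of $\mathcal L$ is used as a vector of $\mathbb R^P$, we mean its training component. Operators carry operator norms, and $*$ denotes the adjoint.

If $c_0\ne0$, let $\Pi$ and $Q$ be the projections orthogonal to the all-ones vectors of $\mathbb R^P$ and $\mathbb R^N$. If $c_0=0$, both are the identity. Let $\Psi:\mathbb R^N\to\mathcal L$ have columns $\phi_{w_j}$, and let $\Psi_{\rm tr}$ be its training component. Put

$$\Phi=\Psi_{\rm tr}+c_0\mathbf 1\mathbf 1^\top,\quad H=\Pi\Phi=\Pi\Psi_{\rm tr},\quad \hat K=\Pi K\Pi,\quad\hat y=\Pi y,\quad \hat g=\Pi g.$$

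Then $r=y-\Phi b$ and $Q\Phi^*=Q\Psi_{\rm tr}^*$. We write $\Psi_0,H_0$ for initial values, and we invert $\hat K$ on the range of $\Pi$.

Fix an arbitrary $\delta_0>0$. We discard an event of probability at most $\delta_0$ for large $P$, outside which the finitely many tight quantities below are bounded. Constants $c,C>0$ depend only on $\delta_0$ and the assumptions. The symbol $o(1)$ denotes a bound that depends only on the data and initialization and tends to zero in probability.

Let $X$ have rows $x^\mu$, and let $G=XX^\top$. By (A2) and a net argument, all moments of the spectral norm $\|X\|$ are bounded. Let $\Sigma(x,x')=\sum_{k\ge1}c_k^2(x\cdot x')^k$ be the covariance of $\phi_w$.

Schur's inequality gives $\|G^{\odot k}\|\le\|G\|$ for the entrywise powers. A Lipschitz function that is not affine has $c_k\ne0$ for some $k\ge3$. For this $k$, $\mathbb E\|G^{\odot k}-I\|_F^2\le CP^2D^{-3}\to0$. Therefore, on the training set,

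$$cI\preceq\Sigma\preceq K\preceq CI,\qquad c\le\|\hat y\|\le\|y\|_4\le C,\qquad|\langle\mathbf 1,y\rangle|\le CP^{-1/2}.\tag{6}$$

For all $d\in\mathbb R^D$ we also have

$$\|d\cdot x\|_{\mathcal L}+\|d\cdot x\|_{L^4(p)}\le C|d|/\sqrt P.\tag{7}$$

The tangent kernel of one neuron is the operator $K_w:\mathbb R^P\to\mathcal L$ given by

$$K_wv=\phi'(w\cdot x)\,x\cdot d_w(v),\qquad d_w(v)=\sum_\mu\phi'(w\cdot x^\mu)v^\mu x^\mu .$$

It satisfies $\|K_w\|\le C$ and $\mathbb E_wK_w=K$. Hence $\mathcal Iv=K\hat K^{-1}\Pi v+\text{const}$ is a bounded operator from $\mathbb R^P$ to $\mathcal L$, and $R=\langle\hat y,\hat K^{-1}\hat y\rangle\ge c$.

Let $\mathcal K[v,b]:\mathbb R^N\to\mathcal L$ have columns $b_jK_{w_j}v$. It is bilinear, with $\|\mathcal K[v,b]\|\le C\|v\||b|$. Eq. (1) gives, almost everywhere,

$$\dot b=\beta\Phi^*r,\qquad\dot\Psi=\mathcal K[r,b],\qquad \frac12\frac{d}{dt}\|r\|^2=-\frac{|\dot b|^2}{\beta}-\frac1P\sum_j|\dot w_j|^2.\tag{8}$$

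The kink does not affect the chain rule, since a preactivation has derivative zero almost everywhere on the set where it vanishes. In particular $\|r\|\le\|r(0)\|\le C$.

We measure the motion of the hidden layer by $\omega^2=P^{-1}\sum_j|w_j-w_j(0)|^2$. Then $\|\Psi-\Psi_0\|\le C\omega$ and $\dot\omega\le C|b|$.

### Properties of the initialization

The next three lemmas are proved in Supplementary Note 1.

**Lemma 1.** *Let a bounded operator $B$ from $\mathcal L$ to a Hilbert space and a vector $\psi\in\mathcal L$ be independent of the initialization, and condition on them and on the data. With probability at least $1-2e^{-N}$,*

$$\big\|\Psi_0^*B^*B\Psi_0-\mathbb E_w\|B\phi_w\|^2\,I\big\|\le C\|B\|^2\sqrt{N/P}.$$

*Also $\mathbb E|\Psi_0^*\psi|^2\le C\|\psi\|^2N/P$. With probability tending to one, $\zeta=\Psi_{\rm tr}(0)^*y$ satisfies $|\zeta|\asymp\sqrt{N/P}$, and $N\sum_ju_j^4\le C$. Finally, $|u-Qu|=o(1)$.*

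**Lemma 2.** *Fix the data, $\psi\in\mathcal L$ and $v\in\mathbb R^P$. With probability at least $1-Ce^{-cP^{1/8}}$ over $w\sim\mathcal N(0,I_D)$,*

$$|\langle\psi,(K_w-K)v\rangle_{\mathcal L}|\le CP^{-1/32}\|\psi\|_4\|v\|_4,$$

*and, for all $w'$ and all choices at the kink,*

$$\|\phi'(w'\cdot x)-\phi'(w\cdot x)\|_4\le C\big(|w'-w|/\sqrt P\big)^{1/6}+CP^{-1/32}.$$

**Lemma 3.** *Fix $k\ge0$ and $\Omega<\infty$, and let $v=\hat K^k\hat y$ or $v=\hat K^k\hat g$. Then $\|\mathcal K[v,u]-Kv\,u^\top\|=o(1)$, uniformly over all weights with $\omega\le\Omega$ and all choices at the kink.*

### Collapse and regrowth of a fast readout

In this subsection the readout is fast, so $u=\zeta/|\zeta|$ and $1/\beta=o(1)|\zeta|$. Put

$$\gamma=\Lambda/m_1,\qquad a(t)=|\zeta|e^{\gamma t},\qquad q=\Phi^*y,\qquad F=\|\Phi b\|.$$

Let $\delta_P=\sqrt{N/P}+P^{-1/32}$, and note that $\delta_P\log(P/N)\to0$.

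**Lemma 4.** *There is a constant $\eta_1>0$ such that, whenever $a(t)\le\eta_1$,*

$$\omega\le Ca,\qquad F\le C(a+e^{-c\beta t}),\qquad|q-au|\le Ca^{7/6}+o(1),$$
$$|b-au/m_1|\le Ca^{7/6}+o(1)\,a+Ce^{-c\beta t}.$$

*Proof.* Suppose $\omega$ is below a small constant $\omega_0$. Lemma 1 gives

$$\|\Psi_{\rm tr}^*\Psi_{\rm tr}-m_1I\|+|\Psi_{\rm tr}^*\mathbf 1|+\|H^*H-m_1I\|\le C(\delta_P+\omega).\tag{9}$$

Thus $M=\Phi^*\Phi\succeq H^*H\succeq\frac{m_1}2I$. It follows that $|b|+|c_0\mathbf 1^\top b|\le CF$ and $|b-Qb|\le CF/\sqrt N$.

Since $\langle y,K_wy\rangle=|d_w(y)|^2/P$, Lemma 2, Hölder's inequality and a union bound give

$$\max_j|\langle y,K_{w_j}r\rangle-\Lambda|\le C(\delta_P+\omega^{1/6}+F).\tag{10}$$

We have $\dot q_j=b_j\langle y,K_{w_j}r\rangle$. Eqs. (8)–(10) therefore yield

$$\dot q=\Lambda b+O\big((\delta_P+\omega^{1/6}+F)F\big),\qquad \beta^{-1}Q\dot b=Qq-m_1Qb+O\big((\delta_P+\omega)F\big).\tag{11}$$

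Because $F\le C$, $|Mb|^2\ge cF^2$ and $\beta\to\infty$, we also have

$$\frac d{dt}F^2\le2\beta\,Mb\cdot(q-Mb)+CF^3\le\beta|q|^2-c\beta F^2.$$

By Eq. (6) and Lemma 1, $|q(0)|\le C_0|\zeta|$ for a constant $C_0$. Consider the maximal initial interval on which $|q|\le(C_0+3)a$, $\omega\le\omega_0$ and $a\le\eta_1$. On it, $F\le C(a+e^{-c\beta t})$, and hence $\omega\le C\int_0^tF\le Ca$.

Set $\xi=Q(q+\gamma b/\beta)$. The leading terms in $b$ cancel in Eq. (11), which leaves

$$|\dot\xi-\gamma\xi|\le C(\delta_P+a^{1/6})a+Ce^{-c\beta t}.$$

Moreover $|\xi(0)-\zeta|=o(1)|\zeta|$ and $t\le C\log(P/N)$. Multiplying by $e^{-\gamma t}$ and integrating gives

$$|Qq-au|\le(o(1)+Ca^{1/6})\,a.$$

Integrating the first equation of (11), with $|b-Qb|\le CF/\sqrt N$, gives the same bound for $|(I-Q)(q-q(0))|$. For small $\eta_1$ we conclude that $|q|\le(C_0+2)a$ and $\omega\le\omega_0/2$. So the interval extends until $a=\eta_1$, and the first three claims hold.

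Finally, by Eq. (11), $z=Q(b-au/m_1)$ satisfies

$$\beta^{-1}\frac d{dt}|z|\le-m_1|z|+(o(1)+Ca^{1/6})a+Ce^{-c\beta t}.$$

Integrating this with $c<m_1$, and using the bounds on $b-Qb$ and $u-Qu$, proves the last claim. ∎

Let $t_\eta$ be the time at which $a=\eta$, for a fixed $\eta\le\eta_1$. By Lemma 3,

$$\dot\Psi-\frac a{m_1}K\hat y\,u^\top=\mathcal K\Big[r,\,b-\frac{au}{m_1}\Big]+\frac a{m_1}\mathcal K[r-\hat y,u]+o(1)\,a.$$

We integrate using Lemma 4 and $\|r-\hat y\|\le F+o(1)$. The result is

$$\Big\|\Psi(t_\eta)-\Psi_0-\frac\eta\Lambda K\hat y\,u^\top\Big\|+\Big|b(t_\eta)-\frac{\eta u}{m_1}\Big|\le C\eta^{7/6}+o(1).\tag{12}$$

### Reduction to a single amplitude

We compare the network with a system for a scalar $A$ and a vector $\theta$ in the range of $\Pi$:

$$h=\hat g+\hat K\theta,\qquad\bar r=\hat y-Ah,\qquad\dot\theta=A\bar r,\qquad\dot A=\beta\langle h,\bar r\rangle.\tag{13}$$

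At a finite rate, we start it at time $0$ from $\theta=0$, $A=|b(0)|$. For a fast readout, we start it at time $t_\eta$ from $\theta=\eta\hat y/\Lambda$, $A=\eta/m_1$, with $\eta$ small. Differentiation gives

$$\langle h,\hat K^{-1}h\rangle-A^2/\beta=\text{const},\qquad\frac d{dt}\|\bar r\|^2\le-cA^2\|\bar r\|^2.\tag{14}$$

By Lemma 1, the initial value of $\langle h,\hat K^{-1}h\rangle$ is $R_{\rm neu}+o(1)$, up to $O(\eta)$ in the fast case. It is therefore at least $c$.

If $A^2$ exceeds its initial value, Eq. (14) gives $\|h\|\ge c$. Since $\|Ah\|\le C$, we have $|A|\le C$ at all times. Eq. (14) then gives $\|h\|+\|\theta\|\le C$. For a fast readout it also gives $\|h\|\ge c$ at all times. None of these constants depends on $\eta$.

Consider a time window that begins at the starting time and has bounded length. By Eq. (8), $\omega$ is bounded on it. The equation $\dot\theta=A\hat y-A^2\hat g-A^2\hat K\theta$ expresses $h$ and $\bar r$ as series in $\hat K^k\hat y$ and $\hat K^k\hat g$, with factorially decaying coefficients.

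Lemma 1 shows that $H_0^*\hat K^k\hat y=o(1)$, and that $H_0^*\hat K^k\hat g$ is a multiple of $u$ up to $o(1)$. Together with Lemma 3, this gives, uniformly on the window,

$$(I-uu^\top)H_0^*v=o(1),\qquad\mathcal K[v,u]=Kv\,u^\top+o(1),\qquad v\in\{h,\bar r\}.\tag{15}$$

For $\bar H=H_0+\hat K\theta u^\top$, we deduce

$$\bar Hu=h,\qquad\bar H^*\bar r=\langle h,\bar r\rangle u+o(1),\qquad\bar H^*\bar H=m_1(I-uu^\top)+\|h\|^2uu^\top+o(1).\tag{16}$$

Let $\Delta=H-\bar H$ and $z=Q(b-Au)$, and define the errors

$$e_1=|\Delta^*\hat y|,\qquad e_2=|z|,\qquad e_3=\|\Delta\|.$$

We work while $e_2+e_3\le\eta_0$, for a small constant $\eta_0\le\eta_1$. The bounds in the next subsection are strictly better, so this condition persists by continuity.

We first remove the constant mode when $c_0\ne0$. The inequality $|c_0\mathbf 1^\top b|\le\|\Phi b\|+\|\Psi_{\rm tr}\||b|$ gives $|b-Qb|=o(1)$. Thus $b-Au=z+o(1)$. By Eq. (8),

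$$\frac d{dt}\langle\mathbf 1,r\rangle=-\beta c_0^2N\langle\mathbf 1,r\rangle+O(\beta\sqrt N),$$

where the constant may depend on the window. Hence $\|r-\Pi r\|\le\varrho$, where $\varrho$ denotes any bound of the form $C'e^{-c\beta Nt}+o(1)$. Its integral over the window is $o(1)$. In the fast case $\varrho$ itself is $o(1)$, because $t_\eta\to\infty$.

Subtracting Eq. (13) from Eq. (8), and using Eqs. (15)–(16), we find

$$\begin{aligned}\Pi r-\bar r&=-Hz-A\Delta u+o(1),\\ \dot\Psi-K\dot\theta\,u^\top&=\mathcal K[r,z]+A\,\mathcal K[r-\bar r,u]+o(1),\\ \beta^{-1}\dot z&=Q\big[H^*(\Pi r-\bar r)+\Delta^*\hat y-A\Delta^*h\big]+O(\varrho).\end{aligned}\tag{17}$$

Applying $\Pi$ to the second line gives $\dot\Delta$. Let $\ell=\max_j|\langle\hat y,K_{w_j}r\rangle|\le C$, and let $\lambda_H$ be the least eigenvalue of $H^*H$. Then

$$\begin{aligned}\dot e_1&\le\ell e_2+C|A|(e_2+e_3)+\varrho,\\ \beta^{-1}\dot e_2&\le e_1-\lambda_He_2+C|A|e_3+\varrho,\\ \dot e_3&\le Ce_2+C|A|e_3+\varrho.\end{aligned}\tag{18}$$

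Here $C$ depends neither on $\eta$ nor on the window.

### Tracking the reduced system

Fix a small $\varepsilon>0$. We construct a window on which the errors stay small and at whose end $\|\bar r\|^2\le\varepsilon/4$.

**Finite rate.** The errors start at zero and $\beta$ is bounded. By Eq. (18) and Grönwall's inequality, they are $o(1)$ on any fixed window $[0,T]$.

With $\tau(t)=\int_0^tA^2$, Eq. (13) gives

$$h=e^{-\tau(t)\hat K}\hat g+\int_0^tA(t')\,\hat Ke^{-(\tau(t)-\tau(t'))\hat K}\hat y\,dt'.$$

By Lemma 1, the first term has inner product $o(1)$ with $\hat y$. So, while $A>0$,

$$\dot A\ge c\,e^{-C\tau(t)}\int_0^tA-CA-o(1).$$

In particular $A\ge A_0e^{-Ct}-o(1)$. Hence $A$ stays positive on $[0,T]$, and $\int_0^1A\ge c$.

Suppose $\tau(T)\le L$. The displayed inequality then bounds $A$ below by a positive constant that depends on $L$ but not on $T$. For large $T$, this contradicts $\tau(T)\le L$. Thus $\tau(T)$ can be made as large as needed, and Eq. (14) gives $\|\bar r(T)\|^2\le\varepsilon/4$.

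**Fast readout, near the saddle.** The interval $[t_\eta,t_{\eta_0}]$ has length $\gamma^{-1}\log(\eta_0/\eta)$, so we need the growth rate of the errors almost exactly. On this interval, Lemma 4 and Eqs. (9)–(10) give

$$\ell\le\Lambda+C\eta_0^{1/6}+o(1),\qquad\lambda_H\ge m_1-C\eta_0-o(1),\qquad|A|\le C\eta_0+o(1).$$

Put $\mathcal E=e_1+\Gamma e_2/\beta+\vartheta e_3$. By Eq. (18),

$$\dot{\mathcal E}\le\Gamma e_1+(\ell+C|A|+C\vartheta-\Gamma\lambda_H)\,e_2+C(1+\Gamma+\vartheta)|A|\,e_3+\varrho.\tag{19}$$

Take $\Gamma=\frac{13}{12}\gamma$, so that $\Gamma m_1=\frac{13}{12}\Lambda$. Choose first $\vartheta$ and then $\eta_0$ small. The coefficient of $e_2$ is then negative, and that of $e_3$ is at most $\Gamma\vartheta$. Hence $\dot{\mathcal E}\le\Gamma\mathcal E+\varrho$. By Eq. (12),

$$\mathcal E\le C\eta^{7/6}(\eta_0/\eta)^{13/12}+o(1)\le C\eta^{1/12}+o(1).$$

Since $\lambda_H\ge c$, the second line of Eq. (18) gives the same bound for $e_2$.

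**Fast readout, away from the saddle.** At time $t_{\eta_0}$ we have $H^*\hat y=q+o(1)$. Lemma 4 and Eq. (9) then give

$$\|\Pi r\|^2=\|\hat y\|^2-\eta_0^2/m_1+O(\eta_0^{13/6})+o(1).$$

With $\eta_0$ fixed and small, it follows for all small $\eta$ that $\|\bar r\|\le\|\hat y\|-c$ at this time. By Eq. (14) this remains true afterwards, so $|A|\|h\|\ge c$.

Since $A(t_{\eta_0})>0$, we get $A\ge c$ from then on, and $\bar r$ decays exponentially. There is thus a $T$, independent of $\eta$, with $\|\bar r(t_{\eta_0}+T)\|^2\le\varepsilon/4$.

On $[t_{\eta_0},t_{\eta_0}+T]$, Eq. (16) and the bounds $\|h\|\ge c$ and $e_3\le\eta_0$ give $\lambda_H\ge c$. Take $\vartheta=1$ and a large constant $\Gamma$ in Eq. (19). Then $\dot{\mathcal E}\le C\mathcal E+\varrho$. Using the second line of Eq. (18) once more, all three errors are at most $C_T\eta^{1/12}+o(1)$ on the whole window.

### Proof of Theorem 1

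Integrate the second line of Eq. (17) over the window, starting from Eq. (12) in the fast case. This shows that

$$\|\Psi-\Psi_0-K\theta u^\top\|+|b-Au|+\|\Pi r-\bar r\|$$

is $o(1)$ at a finite rate, and at most $C_T\eta^{1/12}\log(1/\eta)+o(1)$ for a fast readout. Choose $\eta\le\varepsilon$ so that this is below $\sqrt\varepsilon/4$ with probability tending to one.

At the end of the window $\|r\|^2\le\varepsilon$, so $T_\varepsilon$ is finite. In the fast case $\|r(t_{\eta_0})\|\ge c$, so $T_\varepsilon\in[t_{\eta_0},t_{\eta_0}+T]$. Since $t_{\eta_0}=(2\gamma)^{-1}\log(P/N)+O(1)$, the claim on the training time follows.

At time $T_\varepsilon$ we have $\|\bar r\|\le2\sqrt\varepsilon$. Because $Ah=\hat y-\bar r$,

$$A^2\langle h,\hat K^{-1}h\rangle=R+O(\sqrt\varepsilon).$$

With the conservation law in Eq. (14), this is Eq. (3) up to $O(\sqrt\varepsilon)+o(1)$. The positive root is stable because $R\ge c$. So $A\simeq A_*$.

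At the same time, as an identity in $\mathcal L$,

$$f-Ag=c_0\mathbf 1^\top b+AK\theta+O(\sqrt\varepsilon).$$

The bounded operator $\mathcal I$ reproduces $c_0\mathbf 1^\top b+AK\theta$ from its training values. Therefore $f-Ag=\mathcal I(y-r-Ag)+O(\sqrt\varepsilon)$. This is the first part of Eq. (2).

Now apply Lemma 1 to the operator $B$ that maps $\psi$ to the $L^2(p)$ component of $\psi-\mathcal I\psi$. It gives $\|g-\mathcal Ig\|^2_{L^2(p)}=E_{\rm neu}+o(1)$. Its second estimate shows that $g-\mathcal Ig$ is asymptotically orthogonal to any function of bounded norm that is independent of the initialization. This applies to $f^*-\bar f$ and to the random part of an independently initialized network. Expanding the squares proves the remaining claims, since $\delta_0$ was arbitrary. ∎

## Supplementary Note 1 - Estimates at Initialization

**Proof of Lemma 1.** Let $v\in\mathbb R^N$ be a unit vector. By Eq. (7), $\|B\Psi_0v\|$ is a $C\|B\|/\sqrt P$-Lipschitz function of the Gaussian weights. Its second moment is $\mathbb E_w\|B\phi_w\|^2$, because the columns are independent and centered. Gaussian concentration and a $\frac14$-net of size $9^N$ give the first claim. With general deviation levels, the same argument bounds all moments of $\|\Psi_0\|$.

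The second claim is the Gaussian Poincaré inequality applied to $\langle\psi,\phi_w\rangle$.

Given the data, the variables $\sqrt P\zeta_j$ are i.i.d., centered and sub-Gaussian, with variance $\langle y,\Sigma y\rangle\in[c,C]$. The law of large numbers gives the remaining claims. It applies equally to $\sqrt Nb_j(0)$. ∎

**Proof of Lemma 2.** Let $\chi_s$ equal $1$ on $[-s,s]$, vanish outside $[-2s,2s]$, and be linear in between. The function $w\mapsto\int\chi_s(w\cdot x)\,d\nu$ has mean at most $Cs$ and Lipschitz constant $C/(s\sqrt P)$. Take a union bound over dyadic $s\in[P^{-1/8},1]$. With the stated probability,

$$\nu\{|w\cdot x|\le s\}\le C(s+P^{-1/8})\quad\text{for all }s>0.$$

By (A3), $|\phi'(z+t)-\phi'(z)|\le C\min(1,|t|)+C\,1_{\{|z|\le|t|\}}$. Put $\rho=|w'-w|/\sqrt P$; we may assume $\rho\le1$. Eq. (7) and Chebyshev's inequality bound the fourth power of the norm in the second claim by

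$$C(\rho^2+s+P^{-1/8}+\rho^2/s^2).$$

Taking $s=\rho^{2/3}$ proves that claim.

For the first claim, normalize $\|\psi\|_4=\|v\|_4=1$. Truncating both at height $P^{1/4}$ changes the form by $O(P^{-1/4})$. Replace $\phi'$ by its linear interpolation on $[-P^{-1/8},P^{-1/8}]$. This changes the mean of the form by $O(P^{-1/32})$, and on the event above it changes the form by as little. The modified form is Lipschitz in $w$ with constant $CP^{1/4+1/8-1/2}=CP^{-1/8}$. Gaussian concentration finishes the proof. ∎

**Proof of Lemma 3.** Let $Z_j=\sqrt P\zeta_j$ for a fast readout, and $Z_j=\sqrt Nb_j(0)$ at a finite rate. Then $g$ is a bounded multiple of $g'=N^{-1/2}\Psi_0Z$, so we may replace $g$ by $g'$. In this proof, $w_j$ denotes the initial weights. We call a random variable *tame* if each of its moments is bounded uniformly in $P$.

*Step 1: the vectors involved are spread over the samples.* Consider vectors $v\in\mathbb R^P$ built from the samples in a permutation-equivariant way. Call $v$ *regular* if $|v-v^\circ|$ is tame for some $v^\circ$ that has first coordinate zero and depends only on the initialization and the other samples. The coordinates of a regular vector are tame, and hence so is $\|v\|_4$.

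The label vector is regular. Multiplication by $\phi'(w_j\cdot x^\mu)$ preserves regularity. So does $\Pi$: compare with $\Pi v^\circ$, with its first coordinate set to zero.

Next let $B$ be one of the matrices $G$, $K$, $\Sigma$. Compare $Bv$ with $Bv^\circ$, again with the first coordinate set to zero. The difference is at most $\|B\||v-v^\circ|+|(Bv^\circ)^1|$, and

$$|(Bv^\circ)^1|\le C|x^1\cdot X^\top v^\circ|+C\sum_{\mu\ge2}|v^{\circ\mu}|\,(x^1\cdot x^\mu)^2 .$$

Conditioning on everything but $x^1$ and using (A2) shows that this is tame. So $B$ preserves regularity.

At a finite rate, $g'$ is regular because $g'(x^1)$ is a normalized sum of independent centered terms.

For a fast readout, let $y^\circ$ be $y$ with its first label set to zero, and let $Z^\circ$ be the corresponding $Z$. Replacing $Z$ by $Z^\circ$ changes the training vector of $g'$, in Euclidean norm, by at most

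$$\|\Psi_0\|\,|y^1|\Big(N^{-1}\sum_j\phi_{w_j}(x^1)^2\Big)^{1/2},$$

which is tame. The first coordinate then becomes $N^{-1/2}\sum_jZ_j^\circ\phi_{w_j}(x^1)$. Given the data, the summands are i.i.d. with mean $P^{-1/2}(\Sigma y^\circ)^1$. Since $N\le P$, Rosenthal's inequality shows that this coordinate is tame. The other coordinates do not involve the first sample, so $g'$ is regular.

It follows that $v$ is regular. With Eq. (7), $L_j=\|v\|_4+\|x\cdot d_{w_j}(v)\|_4$ is tame.

*Step 2: moving the weights.* Consider weights $w_j'$ with $\omega\le\Omega$, and put $s_j=(|w_j'-w_j|/\sqrt P)^{1/6}+P^{-1/32}$. Lemma 2 and Hölder's inequality give $\|(K_{w_j'}-K_{w_j})v\|_{\mathcal L}\le Cs_jL_j$. Since $N\sum_ju_j^4\le C$, the squared change in $\mathcal K[v,u]$ is at most

$$C\sum_ju_j^2s_j^2L_j^2\le C\Big(\frac1N\sum_js_j^8\Big)^{1/4}\Big(\frac1N\sum_jL_j^8\Big)^{1/4}.$$

The first average is at most $C(\Omega^2/N)^{2/3}+CP^{-1/4}$, and the second is tame. So the change is $o(1)$, uniformly in the $w_j'$.

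*Step 3: averaging over neurons.* Put $\psi_j=(K_{w_j}-K)v$. At initialization,

$$\|\mathcal K[v,u]-Kv\,u^\top\|^4\le\sum_{i,j}u_i^2u_j^2\langle\psi_i,\psi_j\rangle_{\mathcal L}^2\le C\Big(\frac1{N^2}\sum_{i,j}\langle\psi_i,\psi_j\rangle_{\mathcal L}^4\Big)^{1/2}.$$

The inner products are tame and the neurons are exchangeable. It is therefore enough to show that $\langle\psi_1,\psi_2\rangle_{\mathcal L}\to0$ in probability.

Let $v'$ be obtained from $v$ by dropping the term $j=2$ in $g'$. Then $\|v-v'\|=o(1)$, and $v'$ is regular by the argument of Step 1. Both $v'$ and $(K_{w_1}-K)v'$ are independent of $w_2$ and have tame $L^4$ norms. The first estimate of Lemma 2, applied with $w=w_2$, completes the proof. ∎

## Supplementary Note 2 - Evaluating the Formula

**Lower bound on the penalty.** Since $\Sigma\preceq K$, we have $R_{\rm neu}=P^{-1}\operatorname{tr}(\hat K^{-1}\Pi\Sigma\Pi)\le1$.

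All the functions $\mathcal I\phi_w$ lie in one subspace of $L^2(p)$ of dimension at most $P+1$. The covariance of $\phi_w$ dominates the operator with kernel $\sum_{k\ge2}c_k^2(x\cdot x')^k$. That operator has trace $m_2$ and Hilbert–Schmidt norm at most $C/D$. Its trace on the orthogonal complement of the subspace is therefore at least $m_2-C\sqrt{P+1}/D$.

Hence $E_{\rm neu}\ge m_2-o(1)$. For a fast readout, this gives $A_*^2E_{\rm neu}\ge m_2R-o(1)$, with $R\ge c$ by Eq. (6).

**Proof of Corollary 2.** By rotation invariance we may draw the direction of $\bar f$ uniformly. Up to $o(1)$, we may then take $\bar f(x)=s\,\xi\cdot x$ with $\xi\sim\mathcal N(0,I_D)$. Now $R$ and $E_{\rm ker}$ are quadratic forms in $O(P)$ Gaussian variables, with matrices of norm $O(1/P)$. They concentrate around their conditional means. These means, like $R_{\rm neu}$ and $E_{\rm neu}$, are given by normalized traces of bounded operators.

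We linearize the kernels as in [24]. Since $\mathbb E(x\cdot x')^4\le C/D^2$, each of the following replacements has an error whose Hilbert–Schmidt norm is bounded in probability:

* on the training set, $K\to c_1^2(G+\tilde\lambda I)$ and $\Sigma\to c_1^2G+m_2I$;
* as maps from $\mathbb R^P$ to $L^2(p)$, both $K$ and $\Sigma\to c_1^2\,x\cdot x'$.

The projection $\Pi$ and the intercept are changes of bounded rank. None of these alters a normalized trace in the limit.

So $\mathcal I$ may be replaced by linear ridge regression with ridge $\tilde\lambda$. A random neuron counts as a linear target of power $c_1^2$ plus independent noise of variance $m_2$. This noise is also present at the test point.

The Marchenko–Pastur law gives $P^{-1}\operatorname{tr}(G+\tilde\lambda)^{-1}\to1/\kappa$, where $\kappa=\tilde\lambda+\kappa/(\kappa+\alpha)$. Hence $P^{-1}\operatorname{tr}G(G+\tilde\lambda)^{-1}\to1/(\kappa+\alpha)$, and Eq. (5) follows.

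With $S=X^\top X$, the same law gives $\tilde\lambda D^{-1}\operatorname{tr}(S+\tilde\lambda)^{-1}\to\kappa-\tilde\lambda$. Differentiating these analytic functions in $\tilde\lambda$ yields

$$\frac1D\operatorname{tr}\frac{S}{(S+\tilde\lambda)^2}\to\frac{\alpha}{(\kappa+\alpha)^2-\alpha},\qquad\frac1D\operatorname{tr}\frac{\tilde\lambda^2}{(S+\tilde\lambda)^2}\to\frac{\kappa^2}{(\kappa+\alpha)^2-\alpha}.$$

These are the coefficients of the noise variance and the signal power in the error of ridge regression. Therefore

$$E_{\rm ker}\to\frac{s^2\kappa^2+\sigma^2\alpha}{(\kappa+\alpha)^2-\alpha},\qquad E_{\rm neu}\to\frac{c_1^2\kappa^2+m_2\alpha}{(\kappa+\alpha)^2-\alpha}+m_2 .$$

Substituting into Theorem 1 gives Eq. (4). ∎
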